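\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hX}{\hat{X}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Learning Rates and Global Convergence for Low Tensor-Rank Adaptation of Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low tensor-rank adaptation (LoTRA) fine-tunes a Kolmogorov--Arnold network through a Tucker core and three transformation matrices. For one layer, one sample and fixed ranks, Gao, Ng and Tan found learning rates under which each component changes the output by a first-order term of constant size. We strengthen their theorem to global convergence and extend it to arbitrary ranks and bases, and to any fixed number of nondegenerate samples. We give four learning rates under which gradient descent reaches loss $\epsilon$ in $O(\log(1/\epsilon))$ steps, uniformly in the model size, at every choice of ranks that can fit the data. The rates depend on the Tucker ranks and on the stable rank of the features. Under a spectral condition that is automatic for fixed ranks, they are the only efficient rates up to constants. We also determine the cost of using one common learning rate. Let $\nu$ be the larger of the input width and the number of basis functions. When the output matrix has to learn a new direction, a common rate that keeps the loss bounded needs $\nu^{1/2-o(1)}$ steps, and the exponent $1/2$ is attained.
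\end{abstract}

\section{Introduction}

By the theorem of Kolmogorov and Arnold, addition and continuous functions of one variable suffice to express every continuous function on a cube. Liu et al.~\cite{kan} built on this idea a deep architecture, the Kolmogorov--Arnold network (KAN). A KAN layer with $n$ inputs, $m$ outputs and $n_d$ basis functions has a third-order tensor of coefficients. Gao, Ng and Tan~\cite{lotra} proposed to fine-tune it by adding a tensor in Tucker format. Their method, low tensor-rank adaptation (LoTRA), is a tensor counterpart of LoRA~\cite{lora}.

Their main result on training~\cite[Theorem~2]{lotra} concerns one layer, one sample and fixed Tucker ranks. It calls training efficient if the first-order contributions of all components to the change of the output are $\Theta(1)$. It states that learning rates of a common order are not efficient, whereas rates of orders
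\begin{equation}\label{eq:old}
(\eta_0,\eta_1,\eta_2,\eta_3)\asymp(1,\;n^{-1},\;1,\;n_d^{-1})
\end{equation}
for the core and the three matrices are.

This criterion comes from the work of Hayou et al.~\cite{loraplus} on LoRA, which follows the scaling theory of Yang and Hu~\cite{mup}. Qiu et al.~\cite{qiu} applied that theory to structured linear layers. Chen et al.~\cite{chen} let the LoRA rank grow with the width, for one sample and a fixed number of sign-gradient steps. Liao and Yu~\cite{liao} studied the role of the initialization, and noted that lower bounds of this kind can require a non-cancellation condition. On the optimization side, Mu and Klabjan~\cite{mu} and Wang et al.~\cite{wang} proved rates at which LoRA approaches stationarity. Zhang and Peyr\'e~\cite{zhang} proved global linear convergence for products of two matrices, under a condition that requires the inner dimension to be at least the smaller outer dimension.

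However, these results do not show that the rates \eqref{eq:old} drive the loss to zero, or that a common rate needs more iterations. They also do not say how to choose the rates when the Tucker ranks are proportional to the model size, as in the experiments of~\cite{lotra}. We answer these questions for one adapted layer.

\noindent (i) We give learning rates \eqref{eq:rates} for arbitrary ranks and bases, and prove that gradient descent then converges to zero loss at a linear rate independent of $(n,m,n_d)$ and of the ranks. The result covers any fixed number of nondegenerate samples and all ranks at which they can be fitted. In one range of small ranks, the first step is lengthened by a constant factor.

\noindent (ii) Under a spectral condition, we prove that all four components contribute $\Theta(1)$ at these rates, and that every efficient choice of rates has the same four orders.

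\noindent (iii) For fixed ranks and a target outside the initial span of the output matrix, we prove that a common rate with bounded loss needs $\max(n,n_d)^{1/2-o(1)}$ steps. We show that the exponent cannot be increased and that the condition on the target cannot be removed.

\section{Background and Preliminaries}

This section fixes the notation and describes the training problem.

\subsection{Notation}
The Euclidean and spectral norms are both written $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and $\vect$ stacks the columns of a matrix. We write $a\asymp b$ when $a/b$ lies between two positive constants.

\subsection{KAN Layers and Their Adaptation}
A KAN layer with basis $b_1,\dots,b_{n_d}$ and tensor $\mathcal{A}=(a_{p,q,k})\in\R^{n\times m\times n_d}$ sends $x\in\R^n$ to the vector with entries $\sum_{p,k}a_{p,q,k}b_k(x_p)$. LoTRA replaces a pre-trained tensor $\mathcal{A}$ by
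\[
\mathcal{A}+\mathcal{G}\times_1U^{(1)}\times_2U^{(2)}\times_3U^{(3)},
\]
where $\mathcal{G}\in\R^{r_1\times r_2\times r_3}$, $U^{(1)}\in\R^{n\times r_1}$, $U^{(2)}\in\R^{m\times r_2}$ and $U^{(3)}\in\R^{n_d\times r_3}$. We identify the core with its mode-2 unfolding $G\in\R^{r_2\times r_1r_3}$.

Given inputs $x_1,\dots,x_N$, let $X_i\in\R^{n\times n_d}$ have entries $b_k(x_{i,p})$. Let $y_i$ be the $i$-th label minus the pre-trained output, and put $Y=[y_1,\dots,y_N]$ and $\rho=\rank Y$. The adapter output, the residual and the loss are
\begin{equation}\label{eq:model}
F=U^{(2)}G\,\big[\vect(U^{(1)\top}X_iU^{(3)})\big]_{i=1}^N,\qquad V=F-Y,\qquad \cL=\tfrac12\|V\|_F^2 .
\end{equation}
Since $\rank F\le\min(r_2,r_1r_3)$, zero loss is possible only if
\begin{equation}\label{eq:rank}
\min(r_2,r_1r_3)\ge\rho .
\end{equation}
We normalize $\|Y\|_F=1$. For general $Y$, our rates $\eta_1,\eta_2,\eta_3$ should be divided by $\|Y\|_F^2$.

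\subsection{Initialization and Gradient Descent}
As in~\cite{lotra}, $G_0=0$, and $U^{(1)}_0$ and $U^{(3)}_0$ have independent $\mathcal{N}(0,1/n)$ and $\mathcal{N}(0,1/n_d)$ entries. The matrix $U_0^{(2)}$ is deterministic, and for some $\alpha\in(0,1]$,
\begin{equation}\label{eq:init}
\|U_0^{(2)}\|_F\le\sqrt{r_2},\qquad \|U_0^{(2)\top}y\|_2\ge\alpha\sqrt{r_2}\,\|y\|_2\quad\text{for all }y\in\range Y .
\end{equation}
For $N=1$ this contains the initialization of~\cite{lotra}, up to a constant scale. For $N\ge2$ we also require the columns of $U_0^{(2)}$ to lie in $\range Y$. Cycling through an orthonormal basis of $\range Y$ meets both requirements with $\alpha=(2N)^{-1/2}$ whenever $r_2\ge\rho$.

We number the blocks $G,U^{(1)},U^{(2)},U^{(3)}$ by $j=0,1,2,3$. Gradient descent updates them simultaneously with constant rates $\eta_j$, and a subscript $t$ refers to the $t$-th iterate. Only the core moves in the first step. We allow that step to use the rate $w\eta_0$ for some $w\ge1$. Unless stated otherwise, $w=1$.

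\section{Methods}

We first explain informally why the spectrum of the features affects the learning rates, and then state the rule.

\subsection{Motivation}
Take one sample with feature matrix $X$. After the first step the core is proportional to $U^{(1)\top}XU^{(3)}$. The next gradient in $U^{(1)}$ is therefore proportional to $(XU^{(3)}U^{(3)\top}X^\top)U^{(1)}$. For a given trace, the squared Frobenius norm of the matrix in parentheses is inversely proportional to its number of significant eigenvalues. This number is limited both by $r_3$ and by the spectrum of $X$. For fixed ranks it is a constant, so it does not appear in \eqref{eq:old}.

\subsection{Learning Rates for Arbitrary Ranks}
Define the scale and the stable rank of the features by
\[
\kappa=\frac{\max_i\|X_i\|_F}{\sqrt{nn_d}}>0,\qquad s=\frac{\max_i\|X_i\|_F^2}{\max_i\|X_i\|_2^2}\ge1 .
\]
Both are known before training. We use $\eta_j=c_j\eta_j^*$ with constants $c_j$, where
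\begin{equation}\label{eq:rates}
\eta_0^*=\frac{1}{\kappa^2r_1r_2r_3},\qquad
\eta_1^*=\frac{r_1\min(r_3,s)}{n},\qquad
\eta_2^*=r_2,\qquad
\eta_3^*=\frac{r_3\min(r_1,s)}{n_d}.
\end{equation}
For fixed ranks and $\kappa\asymp1$, this reduces to \eqref{eq:old}.

\section{Theoretical Analysis}

We show that the rates \eqref{eq:rates} are sufficient and necessary for efficient training. We then count the steps needed with a common rate.

\subsection{Efficient Training and Global Convergence}
Let $J_{t,j}$ be the Jacobian of $F$ with respect to block $j$ at iterate $t$. For $t\ge2$, the first-order contribution of that block to $F_t-F_{t-1}$ is
\[
\delta_{t,j}=-\eta_jJ_{t-1,j}J_{t-1,j}^\top V_{t-1}.
\]

\begin{definition}\label{def:eff}
A run with $1\le w\le K$ is \emph{$(K,T)$-efficient} if, for every block $j$,
\begin{itemize}
\item[(E1)] $\cL_t\le(1-1/K)^t\cL_0$ for all $t\ge0$;
\item[(E2)] $\eta_j\|J_{t,j}\|_2^2\le K$ for all $t\ge0$;
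\item[(E3)] $\|\delta_{t,j}\|_F\ge1/K$ for $2\le t\le T$.
\end{itemize}
\end{definition}

The main addition to~\cite[Definition~1]{lotra} is (E1). Together the conditions give $1/K\le\|\delta_{t,j}\|_F\le K$, which is the earlier requirement with two adjustments. We sum the terms within a block, because their number now grows with the ranks. We also ask for the lower bound on a finite horizon, because $\delta_{t,j}\to0$ when the loss converges.

Put $\hX_i=X_i/\max_l\|X_l\|_F$, and let $\Sigma_{il}=\langle\hX_i,\hX_l\rangle$. Fix $\lambda\in(0,1]$ and a failure probability $\beta\in(0,1)$.

\begin{assumption}\label{as:data}
Either $N=1$, or else $\Sigma\succeq\lambda^2I$, the nonzero singular values of $Y$ are at least $\lambda$, and $s\ge100N^4/(\beta\lambda^4)$.
\end{assumption}

For one sample nothing is assumed. The matrix $\Sigma$ is the Gram matrix of full fine-tuning, so the first condition says that the unrestricted problem is well conditioned. The condition on $s$ cannot simply be omitted. If $X_1,\dots,X_4$ are the $2\times2$ matrix units and $m=r_1=r_2=r_3=1$, the four outputs form a matrix of rank at most one, so most targets are out of reach. Section~\ref{sec:app} checks the conditions on the features for a standard basis.

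For the statements involving (E3), we also use a number $\chi\ge1$ such that
\begin{equation}\label{eq:chi}
\min\Big\{\max(r_1,r_3),\ \max_i\rank X_i\Big\}\le\chi s .
\end{equation}
One can take $\chi$ constant if the ranks are fixed, if $r_1,r_3=O(s)$, or if the nonzero singular values of the $X_i$ are all comparable.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:data}, \eqref{eq:rank} and \eqref{eq:init} hold.
\begin{itemize}
\item[(a)] There is $K=K(N,\alpha,\lambda,\beta)$, and there are deterministic $c_0,\dots,c_3\in[1/K,1]$ and $w\in[1,K]$, such that gradient descent with $\eta_j=c_j\eta_j^*$ satisfies (E1) and (E2) with probability at least $1-\beta$. Here $w=1$ unless $2\le\rho\le r_1r_3<N$.
\item[(b)] For every $T\ge2$, these numbers can be chosen so that (E3) holds as well, with $K$ depending also on $T$ and $\chi$.
\item[(c)] Conversely, with probability at least $1-\beta$, every choice of rates whose run is $(K,2)$-efficient satisfies
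\[
1/K'\le\eta_j/\eta_j^*\le K'\qquad(j=0,1,2,3),
\]
where $K'=K'(K,N,\alpha,\lambda,\beta,\chi)$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:coord}--\ref{app:main}. None of the constants depends otherwise on $n,m,n_d,r_1,r_2,r_3$ or the basis. The rank condition is the necessary one. For example, ranks $(1,1,1)$ suffice for $N$ scalar outputs.

The proof has to deal with two difficulties. The Hessian need not be uniformly bounded on Euclidean balls when the ranks grow, so we control the iterates in a norm that mixes the Frobenius and spectral norms. Also, the core alone often cannot fit the data, while the other three gradients vanish at initialization. We show that the early decrease of the loss keeps one of these gradients nondegenerate for the rest of the run.

In Theorem~\ref{thm:main}, some of the constants $c_j$ are taken small relative to the others. In the setting of~\cite{lotra}, any fixed ratios work.

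\begin{corollary}\label{cor:fixed}
Let $N=1$ and $\min(r_1,r_3)\le r$, and assume \eqref{eq:init}. For every $\omega\in(0,1]$ there are $\gamma_0,K>0$, depending only on $(r,\alpha,\beta,\omega)$, such that the following holds with probability at least $1-\beta$. For all $0<\gamma\le\gamma_0$ and all rates $\eta_j\in[\omega\gamma\eta_j^*,\gamma\eta_j^*]$, we have $\cL_{t+1}\le(1-\gamma/K)\cL_t$ for every $t$.
\end{corollary}

\subsection{The Cost of a Common Learning Rate}
In this subsection $N=1$, and we write $X,y,v_t$ for $X_1,Y,V_t$. We assume \eqref{eq:init} and $\alpha\le\kappa\le1/\alpha$, and put $\nu=\max(n,n_d)$. All four blocks use the same rate $\eta$, which may depend on the data but not on the random initialization. Define
\[
T_\eta=\inf\{t:\|v_t\|_2\le\alpha/2\},\qquad B_\eta=\sup_{t\ge0}\|v_t\|_2 .
\]
Both quantities lie in $[1,\infty]$.

\begin{theorem}\label{thm:lower}
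Let $r_1,r_2,r_3\le r$. Suppose that $y$ is at distance at least $\alpha$ from $\range U_0^{(2)}$, and that the nonzero singular values of $U_0^{(2)}$ are at least $\alpha$. There is $K=K(r,\alpha,\beta)$ such that for $\nu\ge K$ and every $\eta>0$, with probability at least $1-\beta$,
\[
T_\eta B_\eta^2\ \ge\ \nu^{\frac12-\frac{K}{\log\log\nu}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hypotheses on $U_0^{(2)}$ hold, for instance, when all its columns equal one unit vector at $45^\circ$ to $y$. On these instances Corollary~\ref{cor:fixed} reaches the same accuracy in $O(1)$ steps, with decreasing loss. Theorem~\ref{thm:lower} does not assume that the step is small or that the loss is monotone.

A shared rate of order $n^{-1/2}$ also arises in scaling analyses of LoRA under sign-gradient updates~\cite{init,chen}. Those analyses concern a fixed number of steps and do not count iterations. The next theorem shows that our count is sharp.

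\begin{theorem}\label{thm:upper}
Let $r_1=r_2=r_3=1$. There are $c,K>0$, depending only on $(\alpha,\beta)$, with the following property. If $\nu\ge K$, $\|X\|_2\le\nu^{3/4}/K$ and $\eta=c/\sqrt{\nu}$, then with probability at least $1-\beta$ the loss never increases and
\[
\|v_t\|_2\le2\exp\big(-t/(K\sqrt{\nu})\big)\qquad\text{for all }t.
\]
If moreover $U_0^{(2)}$ is parallel to $y$, then $\|v_t\|_2\le\epsilon$ for all $\epsilon\in(0,1)$ and $t\ge K\log(\nu/\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since $\|X\|_2\le\kappa\sqrt{nn_d}$, the condition on $X$ is automatic when $n/n_d^2$ is large. Under this condition, the cost of a common rate is polynomial when the output matrix must turn, and at most logarithmic when it starts aligned.

\section{Applications}\label{sec:app}

We spell out the rule in three situations.

\subsection{Ranks Proportional to the Model Size}
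Let $(r_1,r_2,r_3)$ be a fixed fraction of $(n,m,n_d)$, and let $\kappa\asymp1$. Since $s\le\min(n,n_d)$, the rates \eqref{eq:rates} have orders
\[
\big((nmn_d)^{-1},\ s,\ m,\ s\big).
\]
The core now needs the smallest rate, whereas \eqref{eq:old} gives it the largest. In fact, by Lemma~\ref{lem:init}(ii) below, $\eta_0\asymp1$ produces a residual of order at least $r_1r_2r_3$ after one step. This concerns plain gradient descent; the experiments in~\cite{lotra} use Adam.

\subsection{Spline Bases}
At a point inside the grid, only boundedly many B-splines of fixed degree are nonzero, and they sum to one. Hence $\kappa^2\asymp1/n_d$. Even for one sample and fixed ranks, the efficient core rate is therefore of order $n_d$.

\subsection{Chebyshev Bases with Several Samples}
Let $b_k$ be the Chebyshev polynomial of degree $k-1$, and let the $x_{i,p}$ be cosines of independent uniform angles. Then $\langle X_i,X_l\rangle/(nn_d)$ is an average of $n$ independent variables in $[-1,1]$ with mean $\frac12\mathbf{1}_{i=l}+O(1/n_d)$. Orthogonality gives $\E\|X_i^\top X_i\|_F^2\le n^2n_d+nn_d^2$. For fixed $N$ it follows that $\Sigma\to I$ and $s\to\infty$ in probability as $n,n_d\to\infty$. So the features satisfy Assumption~\ref{as:data} with probability tending to one, for any $\lambda<1$.

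\section{Conclusion}

For one adapted KAN layer, the rates \eqref{eq:rates} give global linear convergence uniformly in the model size and the ranks. When $\chi$ is bounded, they are the only efficient rates up to constants. A common rate can be slower by a factor $\nu^{1/2-o(1)}$.

We have not optimized the constants, and the proof allows them to grow exponentially in a power of $N$. We do not know whether the longer first step is needed when $2\le\rho\le r_1r_3<N$. Simultaneous adaptation of several layers and adaptive optimizers are not treated here.

\appendices

\section{Normalized Coordinates}\label{app:coord}

We use two published facts. For a standard Gaussian matrix $W$ and fixed $S,S'$,
\begin{equation}\label{eq:hmt}
\E\|SWS'\|_2\le\|S\|_2\|S'\|_F+\|S\|_F\|S'\|_2
\end{equation}
by~\cite[Proposition~10.1]{hmt}. For a nonzero polynomial $f$ of degree at most $D$ in independent standard Gaussian variables, the Carbery--Wright inequality~\cite{cw} gives, with an absolute constant $C_0$,
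\begin{equation}\label{eq:cw}
\Pr\big(|f|\le\epsilon\,\E|f|\big)\le C_0D\epsilon^{1/D}.
\end{equation}

Put $a_1=\min(r_1,s)$, $a_3=\min(r_3,s)$ and $\tau=\sqrt{\min(a_1,a_3)}\ge1$. The matrices $U=\sqrt n\,U_0^{(1)}$ and $W=\sqrt{n_d}\,U_0^{(3)}$ are standard Gaussian. Define new variables $\theta=(C,P,Z,Q)$ by
\[
G=\sqrt{\eta_0^*}\,C,\quad U^{(1)}=U_0^{(1)}+\sqrt{\eta_1^*}\,P,\quad U^{(2)}=\sqrt{\eta_2^*}\,Z,\quad U^{(3)}=U_0^{(3)}+\sqrt{\eta_3^*}\,Q .
\]
The algorithm becomes gradient descent in $\theta$ with rates $c_j=\eta_j/\eta_j^*$, started at $\theta_0=(0,0,Z_0,0)$ with $\|Z_0\|_F\le1$. The operators $\eta_jJ_jJ_j^\top$ become $c_jJ_jJ_j^\top$. In Appendices~\ref{app:coord}--\ref{app:main}, all derivatives are taken in $\theta$.

Substitution in \eqref{eq:model} gives $F=ZCH$, where $H$ has columns $\vect H_i$ and
\begin{gather*}
H_i=H_i^0+P^\top A_i+B_i^\top Q+P^\top D_iQ,\\
H_i^0=\frac{U^\top\hX_iW}{\sqrt{r_1r_3}},\quad A_i=\sqrt{\frac{a_3}{r_3}}\,\hX_iW,\quad B_i=\sqrt{\frac{a_1}{r_1}}\,\hX_i^\top U,\quad D_i=\sqrt{a_1a_3}\,\hX_i .
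\end{gather*}
Let $H^0$ be the initial value of $H$. Since $\|\hX_i\|_2\le s^{-1/2}$ and $a_1a_3\le\tau^2s$, we have $\|D_i\|_2\le\tau$.

For $z\in\R^{r_2}$, define $C(z)\in\R^{r_1\times r_3}$ by $\vect C(z)=C^\top z$. Let $v_i$ be the $i$-th column of $V$, and put $S_i=C(Z^\top v_i)$. The gradients are
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_0\cL&=Z^\top VH^\top, &\nabla_1\cL&=\textstyle\sum_i(A_i+D_iQ)S_i^\top,\\
\nabla_2\cL&=V(CH)^\top, &\nabla_3\cL&=\textstyle\sum_i(B_i+D_i^\top P)S_i .
\end{aligned}
\end{equation}

For $P,Q,H_i,S_i$ we use the norm $\tn{\cdot}=\max(\|\cdot\|_F,\tau\|\cdot\|_2)$. For the other blocks we set
\[
\tn{Z}=\|Z\|_F,\qquad \tn{C}=\max\Big(\|C\|_F,\ \tau\max_{\|z\|_2=1}\|C(z)\|_2\Big).
\]
A gradient is measured in the norm of its block, and $\tn{\theta}$ is the largest of the four block norms.

Finally, let $\Gamma_0=-\nabla_0\cL(\theta_0)=Z_0^\top YH^{0\top}$. For $j\ge1$, let $\Gamma_j$ be $J_j^\top Y$ evaluated at $(\Gamma_0,0,Z_0,0)$.

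\begin{lemma}\label{lem:init}
Under the hypotheses of Theorem~\ref{thm:main}, there is $M=M(N,\alpha,\lambda,\beta)\ge1$ such that the following hold together with probability at least $1-\beta$.
\begin{itemize}
\item[(i)] $\tn{H_i^0},\|A_i\|_2,\|B_i\|_2\le M$ for all $i$.
\item[(ii)] $\|\Gamma_0\|_F,\|\Gamma_2\|_F\ge1/M$ and $\|\Gamma_1\|_F,\|\Gamma_3\|_F\ge1/(M\sqrt\chi)$.
\item[(iii)] If $2\le N\le r_1r_3$, then $\|H^0u\|_2\ge\|u\|_2/M$ for all $u\in\R^N$.
\item[(iv)] If $r_1r_3<N$, then $A=[A_1,\dots,A_N]$ satisfies $A^\top A\succeq\frac{\lambda^2}{4}I$, and $\|H^0Y^\top y\|_2\ge\|y\|_2/M$ for all $y\in\range Y$.
\end{itemize}
\end{lemma}

\begin{proof}
We make each item fail with probability at most $\beta/4$.

(i) By \eqref{eq:hmt}, $\E\|\hX_iW\|_2\le1+\sqrt{r_3/s}$. Thus $\E\|A_i\|_2\le2$, and likewise $\E\|B_i\|_2\le2$. Applying \eqref{eq:hmt} to $U$ as well gives
\[
\E\|H_i^0\|_2\le r_1^{-1/2}+r_3^{-1/2}+s^{-1/2}\le3/\tau .
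\]
Also $\E\|H_i^0\|_F^2\le1$. Markov's inequality proves (i).

(ii) Let $\Phi=Y^\top Z_0Z_0^\top Y\succeq0$. By \eqref{eq:init}, $\tr\Phi\ge\alpha^2$, so $\E\|\Gamma_0\|_F^2=\tr(\Phi\Sigma)\ge\alpha^2\lambda^2$. Since $\Gamma_0(Z_0^\top y_i)=\sum_l\Phi_{il}H_l^0$, we have
\[
\Gamma_1=\frac{1}{r_3}\sqrt{\frac{a_3}{r_1}}\;\Psi U,\qquad \Psi=\sum_{i,l}\Phi_{il}\hX_iWW^\top\hX_l^\top\succeq0 .
\]
Here $\E\tr\Psi=r_3\tr(\Phi\Sigma)$, and $\rank\Psi\le\sum_i\rank(\hX_iW)\le N\chi a_3$ by \eqref{eq:chi}. Therefore
\[
\E\|\Gamma_1\|_F^2=\frac{a_3}{r_3^2}\,\E\|\Psi\|_F^2\ge\frac{(\E\tr\Psi)^2}{r_3^2N\chi}\ge\frac{\alpha^4\lambda^4}{N\chi}.
\]
The same bound holds for $\Gamma_3$. The three squared norms are polynomials of degree at most six, so \eqref{eq:cw} applies. For the remaining block, $\|\Gamma_2\|_F\ge\langle\Gamma_2,Z_0\rangle=\|\Gamma_0\|_F^2$.

(iii) and (iv). Put $r_j'=\min(r_j,N)$. Let $U'$ and $W'$ consist of $r_1'$ fixed columns of $U$ and $r_3'$ fixed columns of $W$, and let $A'=[\hX_1W',\dots,\hX_NW']$. The matrix $A'^\top A'$ has mean $\Sigma\otimes I$. It has at most $N^4$ entries, each of variance at most $2\max_{i,l}\|\hX_i^\top\hX_l\|_F^2\le2/s$. By Markov's inequality, $A'^\top A'\succeq\frac{\lambda^2}{4}I$ except with probability $32N^4/(9\lambda^4s)\le\beta/28$.

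Condition on such a $W'$, and let $H'$ have columns $\vect(U'^\top\hX_iW')$. Fix a matrix $\Omega\in\R^{N\times q}$ with orthonormal columns and $q\le r_1'r_3'$. The entries of $H'\Omega$ are jointly Gaussian with covariance at least $\frac{\lambda^2}{4}I$. The same bound holds for the conditional covariance of one column given the others. That column is therefore within $\epsilon$ of the span of the others with probability at most $2\epsilon/\lambda$. The least singular value is at least $q^{-1/2}$ times the least of these distances. Taking $\epsilon=\beta\lambda/(56N)$ and removing the conditioning, we get
\begin{equation}\label{eq:block}
\Pr\big(\sigma_{\min}(H'\Omega)<\epsilon/\sqrt N\big)\le\beta/14 .
\end{equation}

If $r_1r_3<N$, then $a_3=r_3$, $A'=A$ and $H'=\sqrt{r_1r_3}\,H^0$. Choose $\Omega$ to span $\range Y^\top$, which \eqref{eq:rank} permits. Since $\|Y^\top y\|_2\ge\lambda\|y\|_2$ on $\range Y$, this proves (iv).

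If $r_1r_3\ge N$, then $r_1'r_3'\ge N$, and we choose $\Omega=I$. Grouping the columns of $U$ and $W$ gives $\lfloor r_1/r_1'\rfloor\lfloor r_3/r_3'\rfloor\ge r_1r_3/(4N^2)$ disjoint sets of rows of $\sqrt{r_1r_3}\,H^0$, each of the form $H'$. By \eqref{eq:block} and Markov's inequality, at least half of them have least singular value at least $\epsilon/\sqrt N$, except with probability $\beta/7$. Summing their Gram matrices gives $H^{0\top}H^0\succeq\epsilon^2I/(8N^3)$.
\end{proof}

Until the end of Appendix~\ref{app:main} we work on the event of Lemma~\ref{lem:init}, and write $e=\|V\|_F$.

\begin{lemma}\label{lem:smooth}
For $R\ge1$ there is $\Lambda(R)\ge1$, increasing in $R$ and depending only on $(R,M,N)$, such that whenever $\tn{\theta}\le R$,
\[
\|J_j\|_2\le\Lambda(R),\qquad\|\nabla^2\cL\|_2\le\Lambda(R),\qquad\tn{\nabla_j\cL}\le\Lambda(R)\,e .
\]
The bound on $\tn{\nabla_0\cL}$ needs no restriction on $C$.
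\end{lemma}

\begin{proof}
We have $\|D_iQ\|_2\le\tn{Q}$ and $\|D_i^\top P\|_2\le\tn{P}$. So $A_i+D_iQ$ and $B_i+D_i^\top P$ have spectral norm at most $M+R$. In particular,
\begin{equation}\label{eq:H}
\tn{H_i-H_i^0}\le(M+R)\big(\tn{P}+\tn{Q}\big).
\end{equation}
Moreover $\tn{S_i}\le R^2\|v_i\|_2$ and $(\nabla_0\cL)(z)=\sum_i\langle Z^\top v_i,z\rangle H_i$. The gradient bounds now follow from \eqref{eq:grad}.

The derivative of $H_i$ in a direction $(\dot P,\dot Q)$ is $\dot P^\top(A_i+D_iQ)+(B_i+D_i^\top P)^\top\dot Q$. Its Frobenius norm is at most $(M+R)(\|\dot P\|_F+\|\dot Q\|_F)$. By the product rule, this bounds $F=ZCH$, its first derivative, and every term of its second derivative except $ZC\vect(\dot P^\top D_i\dot Q)$. Pairing that term with a unit vector $u$ gives
\[
|\langle C(Z^\top u),\dot P^\top D_i\dot Q\rangle|\le\|C(Z^\top u)\|_2\,\tau\,\|\dot P\|_F\|\dot Q\|_F\le R^2\|\dot P\|_F\|\dot Q\|_F .
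\]
The bounds on $F$ and its first two derivatives give the bound on $\nabla^2\cL$.
\end{proof}

\section{A Convergence Lemma}\label{app:conv}

Bounding the path length through a local Polyak--\L{}ojasiewicz inequality is a known method~\cite{oymak,chatterjee}. We need a version in which the constant may decay with the distance from the starting point, and in which the norm $\tn{\cdot}$ is also controlled.

Fix a starting point $\theta_*$ with $\tn{\theta_*}\le1$ and residual norm $e_*\le1$, and a set $\mathcal{I}\subseteq\{0,1,2,3\}$ of \emph{leading} blocks. Let $\tau_0\ge\tau$ if $\mathcal{I}$ contains $1$ or $3$, and let $\tau_0=1$ otherwise. Let $g$ be the Euclidean norm of the leading part of $\nabla\cL$, and let $d$ be the Euclidean norm of the leading part of $\theta-\theta_*$.

\begin{lemma}\label{lem:conv}
Let $\mu,\varepsilon,\omega\in(0,1]$. Suppose that every iterate with $e\le e_*$ whose non-leading blocks are within $\varepsilon$ of those of $\theta_*$ in $\tn{\cdot}$ satisfies
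\[
\text{\rm(H1)}\quad g\ge\mu e\ \text{ if }d\le\varepsilon,\qquad\qquad\text{\rm(H2)}\quad g\ge\frac{\mu\,e\,(e_*-e)}{1+d}.
\]
There are $\gamma_0,\zeta\in(0,1]$ and $K$, depending only on $(N,M,\tau_0,\mu,\varepsilon,\omega)$, with the following property. If $0<\gamma\le\gamma_0$, $c_j\in[\omega\gamma,\gamma]$ for $j\in\mathcal{I}$, and $c_j\in[0,\zeta\gamma]$ for $j\notin\mathcal{I}$, then gradient descent from $\theta_*$ satisfies $\tn{\theta_t}\le K$ and $e_{t+1}^2\le(1-\gamma/K)e_t^2$ for all $t$.
\end{lemma}

\begin{proof}
Count time from $\theta_*$. We may assume $e_t>0$, since a point with zero residual is fixed. Set
\begin{gather*}
\mu'=\omega\mu^2\varepsilon/2,\qquad R=\exp\big(2/(\omega\mu')\big),\qquad E=R^2/\mu',\\
R_1=1+\tau_0R,\qquad R_2=R_1+\Lambda(R_1)E,\qquad \gamma_0=1/\Lambda(R_2+1),\qquad\zeta=\varepsilon\gamma_0/E .
\end{gather*}
We prove by induction that $e_t\le e_*$, that the non-leading blocks have moved by at most $\varepsilon$, that $\tn{P_t},\tn{Z_t},\tn{Q_t}\le R_1$, and that $\tn{C_t}\le R_2$. Assume this up to time $t$. Let $\ell_k=\sum_{k'<k}\gamma g_{k'}$, so that $d_k\le\ell_k$.

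By Lemma~\ref{lem:smooth}, step $k\le t$ has $\tn{\cdot}$-length at most one. It therefore stays in the convex ball of radius $R_2+1$, where $\|\nabla^2\cL\|_2\le1/\gamma_0$. Taylor's formula gives
\begin{equation}\label{eq:descent}
e_k^2-e_{k+1}^2\ge\sum_jc_j\|\nabla_j\cL(\theta_k)\|_F^2\ge\omega\gamma g_k^2,\qquad\text{hence}\qquad e_k-e_{k+1}\ge\frac{\omega g_k}{2e_k}(\ell_{k+1}-\ell_k).
\end{equation}
If $\ell_k\le\varepsilon$, then $g_k\ge\mu e_k$ by (H1). If $\ell_k>\varepsilon$, sum \eqref{eq:descent} up to the first time at which $\ell$ exceeds $\varepsilon$. This gives $e_*-e_k\ge\omega\mu\varepsilon/2$, which we insert in (H2). In both cases,
\begin{equation}\label{eq:pl}
g_k\ge\mu'e_k/(1+\ell_k)\qquad(k\le t).
\end{equation}
Summing \eqref{eq:descent} again,
\[
1\ge\frac{\omega\mu'}{2}\sum_{k\le t}\frac{\ell_{k+1}-\ell_k}{1+\ell_k}\ge\frac{\omega\mu'}{2}\log(1+\ell_{t+1}).
\]
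Thus $1+\ell_{t+1}\le R$, and \eqref{eq:pl} gives $\sum_{k\le t}\gamma e_k\le E$.

We now bound the displacements in $\tn{\cdot}$ at time $t+1$. A non-leading block has moved by at most $\zeta\Lambda(R_2)E\le\varepsilon$. A leading block other than the core has moved by at most $\tau_0\ell_{t+1}\le\tau_0R$. The core has moved by at most $\Lambda(R_1)E$, by the last sentence of Lemma~\ref{lem:smooth}. This closes the induction. Finally, \eqref{eq:descent} and \eqref{eq:pl} give $e_{t+1}^2\le(1-\omega\gamma\mu'^2/R^2)e_t^2$.
\end{proof}

\section{Proof for Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}}\label{app:main}

Here $O(\cdot)$ refers to Frobenius norms and hides constants depending only on $(N,M,\tau_0)$.

\subsection{Part (a) and the Corollary}
We begin with three observations. First, if $\|C\|_F,\tn{P},\tn{Q},\tn{Z-Z_0}$ are $O(\varepsilon)$ with $\varepsilon\le1$, then \eqref{eq:grad} and \eqref{eq:H} give
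\begin{equation}\label{eq:near}
V=-Y+O(\varepsilon),\qquad\nabla_0\cL=-\Gamma_0+O(\varepsilon).
\end{equation}
So (H1) holds for small constants $\mu,\varepsilon$ whenever $\theta_*=\theta_0$ and $0\in\mathcal{I}$.

Second, if $N\ge2$, then \eqref{eq:grad} and induction show that the columns of $Z_t$ and $V_t$ stay in $\range Y$.

Third, suppose $r_1r_3<N$ and $\tn{Q}\le\lambda/(4\sqrt N)$. Then $\|[D_1Q,\dots,D_NQ]\|_2\le\lambda/4$, and Lemma~\ref{lem:init}(iv) gives
\begin{equation}\label{eq:P}
\|\nabla_1\cL\|_F\ge\frac\lambda4\Big(\sum_i\|S_i\|_F^2\Big)^{1/2}=\frac\lambda4\|C^\top Z^\top V\|_F .
\end{equation}
In this situation we take $\tau_0=\sqrt N$ and $\varepsilon\le\lambda/(4\sqrt N)$.

We check the hypotheses of Lemma~\ref{lem:conv} in four cases. In the first three, $\theta_*=\theta_0$, so that $e_*=1$ and $\|F\|_F\ge e_*-e$.

\emph{Case 1: $N=1$.} Take $\mathcal{I}=\{0,2\}$. Here $V$ and $CH$ are vectors, so
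\[
\|\nabla_2\cL\|_F=e\,\|CH\|_2\ge\frac{e\,\|F\|_2}{1+d}\ge\frac{e(1-e)}{1+d},
\]
because $\|Z\|_2\le1+d$. This is (H2). The same argument applies with $\mathcal{I}=\{0,1,2,3\}$ and $\tau_0=\sqrt r$, and then it proves Corollary~\ref{cor:fixed}.

\emph{Case 2: $2\le N\le r_1r_3$.} Take $\mathcal{I}=\{0\}$. For small $\varepsilon$, Lemma~\ref{lem:init}(iii) and \eqref{eq:H} give $\sigma_{\min}(H)\ge1/(2M)$. Also $\|Z^\top V\|_F\ge\alpha e/2$ by \eqref{eq:init}. Hence $g\ge\alpha e/(4M)$, which implies (H1) and (H2).

\emph{Case 3: $\rho=1$ and $r_1r_3<N$.} Take $\mathcal{I}=\{0,1\}$. We can write $Z=uz^\top$, where the unit vector $u$ spans $\range Y$. Then $\|C^\top Z^\top V\|_F=\|C^\top z\|_2\,e$ and $\|F\|_F\le\|C^\top z\|_2\|H\|_F$. Since $\tn{Q}\le1$ and $\|P\|_F\le d$, we have $\|H\|_F=O(1+d)$. So \eqref{eq:P} gives (H2).

\emph{Case 4: $2\le\rho\le r_1r_3<N$.} Use a constant core rate $c'\le1/\Lambda(2)$ in the first step. Then $\theta_1=(c'\Gamma_0,0,Z_0,0)$ satisfies $\tn{\theta_1}\le1$, and $e_1^2\le1-c'/M^2$ as in \eqref{eq:descent}. Take $\theta_*=\theta_1$ and $\mathcal{I}=\{1\}$. For $y\in\range Y$, the vector $Z_0Z_0^\top y$ lies in $\range Y$ and has norm at least $\alpha^2\|y\|_2$. By Lemma~\ref{lem:init}(iv),
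\[
\|C_1^\top Z_0^\top y\|_2=c'\|H^0Y^\top Z_0Z_0^\top y\|_2\ge c'\alpha^2\|y\|_2/M .
\]
Moving $C$ and $Z$ by at most $\varepsilon$ changes $C^\top Z^\top$ by at most $3\varepsilon$. For $\varepsilon\le c'\alpha^2/(6M)$, inequality \eqref{eq:P} thus gives $g\ge\lambda c'\alpha^2e/(8M)$. This implies (H1) and (H2).

In each case, apply Lemma~\ref{lem:conv} with $\omega=1$ and a constant $\gamma\le\gamma_0$. Set $c_j=\gamma$ for the leading blocks and $c_j=\zeta\gamma$ for the others. In Case~4, also require $\gamma\le c'$ and put $w=c'/c_0$. The lemma gives (E1) and a bound on $\tn{\theta_t}$, and Lemma~\ref{lem:smooth} then gives (E2).

\subsection{Part (b)}
Fix a small constant $\vartheta\le1/\Lambda(2)$. Carry out the construction above with $c'=\vartheta/2$ and $\gamma\le\vartheta/(2T)$. The first $T$ step sizes of each block then sum to at most $\vartheta$. By Lemma~\ref{lem:smooth} and induction, $\tn{\theta_t-\theta_0}\le\Lambda(2)\vartheta$ for $t\le T$.

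For $1\le t\le T$, let $\vartheta_t\ge c_0$ be the sum of the first $t$ step sizes of the core. By \eqref{eq:near},
\[
V_t=-Y+O(\vartheta),\qquad\nabla_0\cL(\theta_t)=-\Gamma_0+O(\vartheta),\qquad C_t=\vartheta_t\big(\Gamma_0+O(\vartheta)\big).
\]
For fixed $V$, the other three gradients in \eqref{eq:grad} are linear in $C$. Hence $\nabla_j\cL(\theta_t)=-\vartheta_t(\Gamma_j+O(\vartheta))$ for $j\ge1$. Choose $\vartheta$ so small that the $O(\vartheta)$ terms are below $1/(2M\sqrt\chi)$. By Lemma~\ref{lem:init}(ii), all four gradient norms are then bounded below by constants. Since $\|V_t\|_F\le1$,
\[
\|\delta_{t+1,j}\|_F\ge|\langle\delta_{t+1,j},V_t\rangle|=c_j\|\nabla_j\cL(\theta_t)\|_F^2 ,
\]
and (E3) follows.

\subsection{Part (c)}
For any rates, $\theta_1=(wc_0\Gamma_0,0,Z_0,0)$. If the run is $(K,2)$-efficient, then $\|V_1\|_F\le1$, so (E2) and (E3) give
\begin{equation}\label{eq:nec}
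1/K\le c_j\|J_{1,j}\|_2^2\le K .
\end{equation}
The core Jacobian does not depend on $C$. Hence $1/M\le\|\Gamma_0\|_F\le\|J_{1,0}\|_2\le\Lambda(1)$, and \eqref{eq:nec} gives $c_0\asymp1$. For $j\ge1$ the Jacobian is linear in $C$, and $\tn{\Gamma_0}\le\Lambda(1)$. Therefore
\[
\frac{wc_0}{M\sqrt\chi}\le wc_0\|\Gamma_j\|_F\le\|J_{1,j}\|_2\le wc_0\,\Lambda(\Lambda(1)).
\]
As $1\le w\le K$, \eqref{eq:nec} gives $c_j\asymp1$. \hfill$\square$

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We return to the original coordinates. Constants depend only on $(r,\alpha,\beta)$.

\subsection{Small Rates Are Slow}
Write $F_t=U_t^{(2)}p_t$ with $p_t=G_t\vect(U_t^{(1)\top}XU_t^{(3)})$. By induction on the updates, the rows of $U_t^{(2)}$, the columns of $G_t$ and the vector $p_t$ lie in the row space of $U_0^{(2)}$. Let $t'$ be the first time at which $\|U_t^{(2)}-U_0^{(2)}\|_2>\alpha^2/8$. For $t<t'$,
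\[
\frac\alpha2\|p_t\|_2\le\|F_t\|_2\le1+\|v_t\|_2,\qquad\|v_t\|_2\ge\alpha-\frac{\alpha^2}{8}\|p_t\|_2 .
\]
If $\|v_t\|_2\le\alpha/2$, these give $\|p_t\|_2\le3/\alpha$ and then $\|v_t\|_2\ge5\alpha/8$, a contradiction. So $T_\eta\ge t'$. Each step before $t'$ moves $U^{(2)}$ by $\eta\|v_t\|_2\|p_t\|_2\le4\eta B_\eta^2/\alpha$. Consequently,
\begin{equation}\label{eq:slow}
T_\eta B_\eta^2\ge\alpha^3/(32\eta).
\end{equation}

\subsection{Large Rates Make the Residual Large}
We view the output after $t$ steps as a polynomial in one random variable, and bound one of its coefficients from below.

By the symmetry between modes $1$ and $3$, assume $\nu=n$. Condition on $W$, and split $U=U_\perp+U_\parallel$ by projecting its columns onto $\range(XW)$. Write $U_\parallel=x_0\Xi$ with $x_0=\|U_\parallel\|_F$. Given $(W,U_\perp,\Xi)$, the variable $x_0$ has a chi distribution with between $1$ and $r^2$ degrees of freedom. Its density is therefore bounded by a constant, and $x_0\le R$ with probability at least $1-\beta/3$ for a constant $R\ge1$.

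Fix $t\ge1$. Let $f(x)$ be the value of $\langle y,F_t\rangle$ when $U$ is replaced by $U_\perp+x\Xi$. The gradient of $\cL$ has degree seven, so $f$ is a polynomial of degree at most $D=4\cdot7^t$. Let $f_2$ be its coefficient of $x^2$.

At the initial point with $x=0$, both $G$ and $U^{(1)\top}XU^{(3)}$ vanish, so this point is stationary. Denote a perturbation of $(U^{(1)},U^{(3)})$ by $\xi=(\xi',\xi'')$. Up to terms of order three in the perturbation of all four blocks,
\[
\tfrac12-\cL=\langle y,F\rangle=\langle G,\mathcal{M}\xi\rangle,\qquad
\mathcal{M}\xi=U_0^{(2)\top}y\,\vect\big(\xi'^\top XU_0^{(3)}+n^{-1/2}U_\perp^\top X\xi''\big)^\top .
\]
Let $(\dot G_k,\xi_k)$ be $x_0$ times the derivative of the $k$-th iterate with respect to $x$ at $0$. Then
\[
\dot G_{k+1}=\dot G_k+\eta\mathcal{M}\xi_k,\qquad\xi_{k+1}=\xi_k+\eta\mathcal{M}^\top\dot G_k,\qquad\dot G_0=0,\quad\xi_0=(n^{-1/2}U_\parallel,0),
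\]
and $f_2x_0^2=\langle\dot G_t,\mathcal{M}\xi_t\rangle$. With $h=\mathcal{M}\xi_0$, the solution is
\[
\dot G_t=\sum_{k\ge0}\binom{t}{2k+1}\eta^{2k+1}(\mathcal{M}\mathcal{M}^\top)^kh,\qquad
\mathcal{M}\xi_t=\sum_{k\ge0}\binom{t}{2k}\eta^{2k}(\mathcal{M}\mathcal{M}^\top)^kh .
\]
All terms of their inner product are nonnegative. Keeping the highest power of $\eta$ and using Jensen's inequality,
\[
f_2x_0^2\ge\eta^{2t-1}\langle h,(\mathcal{M}\mathcal{M}^\top)^{t-1}h\rangle\ge\eta^{2t-1}\|h\|_F^2\left(\frac{\|\mathcal{M}^\top h\|_F}{\|h\|_F}\right)^{2t-2}.
\]
Direct substitution shows that $h=\kappa\sqrt{r_1r_2r_3}\,\Gamma_0$, and that the first component of $\mathcal{M}^\top h$ is $\kappa^2r_2r_3\sqrt{nr_1/a_3}\;\Gamma_1$. Apply Lemma~\ref{lem:init} with $\chi=r$ and failure probability $\beta/3$. On its event, $\|h\|_F\asymp1$ and $\|\mathcal{M}^\top h\|_F$ is at least a constant times $\sqrt\nu$. Hence, for a constant $K_1$,
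\begin{equation}\label{eq:coef}
f_2x_0^2\ge\nu^{-1/2}\big(\eta\sqrt\nu/K_1\big)^{2t-1}.
\end{equation}

It remains to rule out cancellation by the other coefficients. For a polynomial $f$ of degree at most $D$ and a set $S\subseteq[0,R]$ of measure at least $\vartheta R$, the inequalities of Remez and A.~A.~Markov~\cite[Section~5.1]{be} give
\[
\sup_{[0,R]}|f|\le(4/\vartheta)^D\sup_S|f|,\qquad\sup_{[0,R]}|f'|\le\frac{2D^2}{R}\sup_{[0,R]}|f| .
\]
Together they give $|f_2|\le2D^4(4/\vartheta)^D\sup_S|f|$. So the set of $x\in[0,R]$ with $|f(x)|<|f_2|(\vartheta/4)^D/(4D^4)$ has measure at most $\vartheta R$. This set is determined by $(W,U_\perp,\Xi)$. For a small constant $\vartheta$, it contains $x_0$ with probability at most $\beta/3$.

Now take $t=\lceil\log_7\log\nu\rceil$, so that $D\le28\log\nu$. Combining the three events with \eqref{eq:coef}, we find a constant $K_2$ such that, with probability at least $1-\beta$,
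\[
\|F_t\|_2\ge|f(x_0)|\ge\nu^{-K_2}\big(\eta\sqrt\nu/K_1\big)^{2t-1}.
\]
Let $K_3=4(K_2+1)$. If $\eta\ge\nu^{-1/2+K_3/\log\log\nu}$ and $\nu$ is large, the right side is at least $\nu^{-K_2+K_3/(2\log7)}\ge\nu$. Then $B_\eta\ge\nu-1$, and the theorem holds because $T_\eta\ge1$. For smaller $\eta$, it follows from \eqref{eq:slow}. \hfill$\square$

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix, write $g,u,z,w$ for $G,U^{(1)},U^{(2)},U^{(3)}$. Put $\sigma=\|X\|_2$ and $k_t=\|Xw_t\|_2^2+\|X^\top u_t\|_2^2$. We have $\E k_0=\kappa^2(n+n_d)$ and $\E(u_0^\top Xw_0)^2=\kappa^2$. By Markov's inequality and \eqref{eq:cw}, $k_0\asymp\nu$ and $|u_0^\top Xw_0|\asymp1$ with probability at least $1-\beta$. We work on this event. Changing signs if necessary, assume $z_0^\top y\ge\alpha$ and $u_0^\top Xw_0>0$. Define
\[
\gamma=\eta\sqrt{k_0},\qquad x_t=k_0^{1/4}g_t,\qquad h_t=k_0^{-1/4}u_t^\top Xw_t,\qquad\phi_t=x_th_t,\qquad b_t=-z_t^\top v_t .
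\]
Then $v_t=\phi_tz_t-y$ and $h_0\asymp\nu^{-1/4}$. We first choose $c$ so that $\gamma\asymp1$ is small in terms of $\alpha$. We then take $K$ large, so that in particular $h_0\le1$ and $\eta\le\alpha^2/2$. Below, $O(\cdot)$ depends only on $\alpha$.

Let $\iota_t=\eta b_tg_t=\gamma b_tx_tk_0^{-3/4}$. The updates of $u$ and $w$ are $u_{t+1}=u_t+\iota_tXw_t$ and $w_{t+1}=w_t+\iota_tX^\top u_t$. Expanding $u_{t+1}^\top Xw_{t+1}$, we obtain
\begin{equation}\label{eq:rec}
x_{t+1}=x_t+\gamma b_th_t,\qquad h_{t+1}=h_t+\gamma b_tq_tx_t,\qquad z_{t+1}=z_t-\eta\phi_tv_t
\end{equation}
for numbers $q_t$, where
\begin{equation}\label{eq:q}
\Big|q_t-\frac{k_t}{k_0}\Big|\le\frac{\sigma|\iota_t|}{2}\cdot\frac{k_t}{k_0},\qquad\big|\sqrt{k_{t+1}}-\sqrt{k_t}\big|\le\sigma|\iota_t|\sqrt{k_t}.
\end{equation}
We prove by induction that every iterate satisfies
\begin{equation}\label{eq:inv}
b_t\ge0,\quad z_t^\top y\ge\alpha,\quad\|z_t\|_2\le10/\alpha,\quad0\le x_t\le2h_t,\quad h_t\le h_0+2x_t,
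\end{equation}
and that every step satisfies
\begin{equation}\label{eq:step}
q_t\in[\tfrac12,2],\qquad\phi_{t+1}\ge\phi_t,\qquad\|v_{t+1}\|_2\le(1-\eta\phi_t^2)\|v_t\|_2 .
\end{equation}
Clearly \eqref{eq:inv} holds at time $0$. Assume \eqref{eq:inv} up to time $t$, and \eqref{eq:step} before time $t$.

\emph{The scalars $x$ and $h$.} Since $b_t=z_t^\top y-\phi_t\|z_t\|_2^2\ge0$, we have $\phi_t\le1/\|z_t\|_2\le1/\alpha$. Also $x_t^2\le2\phi_t$ and $\|v_t\|_2\le1$. So $x_t,h_t,b_t=O(1)$. By \eqref{eq:rec}, $\sum_{l<t}\gamma b_lx_l\le2h_t$. Hence
\[
\sigma\sum_{l\le t}\iota_l=O(\sigma k_0^{-3/4})\le1/8,
\]
and \eqref{eq:q} gives $k_t/k_0\in[49/64,e^{1/4}]$ and $q_t\in[\frac12,2]$. As $\gamma b_t\le1$, the recursion yields
\begin{align*}
2h_{t+1}-x_{t+1}&\ge(1-\gamma b_t/2)(2h_t-x_t)\ge0,\\
h_0+2x_{t+1}-h_{t+1}&\ge(1-\gamma b_t)(h_0+2x_t-h_t)\ge0 .
\end{align*}
It also shows that $\Delta_t=\phi_{t+1}-\phi_t$ satisfies $\gamma b_t\phi_t\le\Delta_t=O(\gamma b_t)$.

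\emph{The residual.} We have $\|z_{t+1}\|_2\le11/\alpha$ and $\phi_tz_{t+1}-y=(1-\eta\phi_t^2)v_t$. Therefore
\[
b_{t+1}=(1-\eta\phi_t^2)\big(b_t+\eta\phi_t\|v_t\|_2^2\big)-\Delta_t\|z_{t+1}\|_2^2\ge b_t/2-O(\gamma b_t)\ge0 .
\]
The convex function $\phi\mapsto\|\phi z_{t+1}-y\|_2^2$ has derivative $-2b_{t+1}\le0$ at $\phi_{t+1}$. Its value there is thus at most its value at $\phi_t$, which completes \eqref{eq:step}. Moreover $(z_{t+1}-z_t)^\top y=\eta\phi_t(1-\phi_tz_t^\top y)\ge0$.

\emph{The norm of $z$.} Suppose $l\le\min(t,1/\eta)$ and $\phi_l<\alpha/8$. Then $\|z_l\|_2\le2$, so $b_l\ge\alpha/2$. By \eqref{eq:rec},
\[
x_{l+1}+h_{l+1}\ge(1+\gamma\alpha/4)(x_l+h_l),\qquad\phi_{l+1}\ge(\gamma\alpha/4)^2(x_l+h_l)^2 .
\]
Since $h_0\asymp\nu^{-1/4}$ and $\phi$ is nondecreasing, at most $t_1\asymp\log\nu$ steps have $\phi_l<\alpha/8$. For large $\nu$ we have $t_1\le1/\eta$, so these steps move $z$ by at most $1$ in total. By \eqref{eq:step}, the other steps move it by at most
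\[
\frac8\alpha\sum_{l\le t}\eta\phi_l^2\|v_l\|_2\le\frac8\alpha\sum_{l\le t}\big(\|v_l\|_2-\|v_{l+1}\|_2\big)\le\frac8\alpha .
\]
Thus $\|z_{t+1}\|_2\le10/\alpha$, and the induction is complete.

We now know that $\phi_t\ge\alpha/8$ for $t\ge t_1$. Since $\eta t_1\le1$, \eqref{eq:step} gives $\|v_t\|_2\le2\exp(-\eta\alpha^2t/64)$, which is the first claim. If $z_0$ is parallel to $y$, then so is every $z_t$, and $b_t=\|z_t\|_2\|v_t\|_2$. In that case, for $t\ge t_1$,
\[
\|v_{t+1}\|_2=(1-\eta\phi_t^2)\|v_t\|_2-\Delta_t\|z_{t+1}\|_2\le(1-\gamma\alpha^3/8)\|v_t\|_2 ,
\]
which is the second claim. \hfill$\square$

\end{document}
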